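# On the Delay Scaling Laws of LRU Cache Networks and the Power of Cache Sizing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The default policy in a cache network leaves a copy of each content along its delivery path and evicts by LRU. Known delay scaling laws concern static placements, which serve as a proxy for this policy. We analyze LRU itself, and also FIFO, with no independence or characteristic-time approximation. We assume one routing tree per content, instantaneous downloads, and delay measured in hops.

First, we consider Poisson requests for a large Zipf catalog with exponent $\alpha>1$, and independent, identically distributed routing trees. We determine the delay up to a constant factor on every network whose cache sizes are at least logarithmic and proportional to an explicit centrality. This covers equal sizes on symmetric networks. On a ring, the delay is linear in the routing distance for every $\alpha>1$.

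Second, we show that cache sizes alone can remove this inefficiency. For every network with paths of at most $D$ nodes and every static placement of $B$ copies, there is a random sizing of expected total $O(\varepsilon^{-1}B\log^2 D)$ under which unmodified LRU has expected cost at most $1+\varepsilon$ times that of the placement, plus a constant, on every request sequence. A non-Poisson example shows that the factor $\log^2D$ is optimal up to $O((\log\log D)^2)$. Under the Zipf demand above with $\alpha\ne2$, independent random sizes give LRU, on every topology, the delay order previously obtained by popularity-based static placement.

## I. Introduction

### A. Motivation

Content-oriented architectures such as CCN [2] put a cache in every router. In their default mode, a request travels toward a server until it meets a copy. Every node on the way back then stores the content, evicting the least recently used (LRU) one. This needs no coordination and no knowledge of popularity. It is hard to analyze, however, because each cache is fed by the misses of others and the dependence is cyclic.

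Jin et al. [1] asked how delay scales with routing distance, popularity and cache size, and how much is gained by making sizes unequal. For tractability they studied static placements and compared them with LRU by simulation. With constant cache size, mean routing distance $\bar d$ and Zipf exponent $\alpha>1$, their popularity-proportional placement PPP has delay $O(\bar d^{1/\alpha})$. Their tilted placement TPP-C has delay $O(1)$, $O(\log^2\bar d)$ or $O(\bar d^{2-\alpha})$ for $\alpha>2$, $\alpha=2$ or $\alpha<2$, respectively. They analyzed unequal sizes on a regular tree.

Both questions remained open for LRU. Ioannidis and Yeh [3] later showed that LRU can be arbitrarily far from optimal, and obtained guarantees by replacing it with an optimization algorithm. We keep LRU, find its delay, and show how much can be achieved by choosing only the cache sizes.

### B. Our Contribution

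All results assume one routing tree per content, instantaneous downloads and hop-count delay. They hold for both LRU and FIFO.

**C1. Homogeneous per-node cache size.** Take Poisson requests for a large Zipf catalog with $\alpha>1$, and i.i.d. routing trees. Let $N$ be the number of nodes that route through a random node in a random tree, so that $\bar d=\mathbb E N$. On a symmetric network of $n$ caches of size $s=\Omega(\log n)$, we prove that the delay is
$$\Delta=\Theta\Big(s^{1-\alpha}\big(\mathbb E N^{1/\alpha}\big)^{\alpha}\Big).$$
The same law holds on every network with sizes proportional to a suitable centrality, provided they are all $\Omega(\log n)$ (Theorem 4.1). The static laws therefore do not describe LRU. On a single torus with $\alpha>2$, two shortest-path routings give delays that differ by a factor $\Theta(\bar d)$.

**C2. Heterogeneous per-node cache size.** Our main result is that cache sizes can make LRU match any static placement, on any network and any request sequence (Theorem 5.1). The sizes are random and depend on the placement and the routes, but not on the requests. In expectation, the delay grows by a factor $1+\varepsilon$ and the total memory by a factor $O(\varepsilon^{-1}\log^2D)$, where $D$ is the longest path length. Under Poisson requests, the best placement is as good as any causal policy.

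For general requests, a memory factor $\Omega((\log D/\log\log D)^2)$ is necessary even on a line (Theorem 5.2). Under the demand of C1, i.i.d. sizes of mean at most $s$ attain the TPP-C delay order on every network for $\alpha\neq2$, and lose one logarithm at $\alpha=2$ (Theorem 5.3).

## II. Related Work

For one LRU cache, Jelenković [4] found the asymptotic miss probability under Zipf demand. The characteristic-time approximation [5] has also been justified for one cache [6]. Analyses of networks usually adopt that approximation or treat miss streams as independent [7]–[9]. Exact results exist for networks of timer-based caches [10], where contents do not compete for space.

The closest rigorous work on LRU networks is the network calculus of Rosensweig and Kurose [11], which gives worst-case upper bounds on flows in arbitrary topologies. The redundancy caused by leaving copies everywhere is well known [12]. We know of no earlier matching upper and lower bounds on LRU delay in a general class of cyclic networks.

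Rossi and Rossini [13] tested centrality-based sizing by simulation and found modest gains. The algorithms of [3], and of Mai et al. [14] for a network-wide budget, approximate the *reduction* in routing cost within $1-1/e$, or arbitrarily close to it. Such a guarantee says little about the remaining delay when caching removes most of the cost. Cohen and Shenker [17] showed that path replication can reach the optimal square-root allocation when searches probe random nodes. Routes in our model are fixed.

Sleator and Tarjan [15] proved that one LRU cache is constant-competitive when given twice the memory. Li et al. [16] gave a hierarchical variant of LRU that is constant-competitive with a memory factor linear in the depth. Their model has cooperative access in an ultrametric and an offline benchmark, so it is not directly comparable with ours.

Our upper bounds use the phase counting of [15]. The random records and levels in Section V are familiar from skip lists [18] and least-element lists [19].

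## III. System Model and Problem Statement

### A. Model

**Network and routing.** There are $n\ge2$ nodes, and contents have equal size. Content $i$ has a server attached to one node, and a routing tree directed toward that node. The path $P_i(u)$ lists the nodes from $u$ to the root, both included. Thus two paths for the same content stay together once they meet. Every path has at most $D$ nodes.

**Caches and policies.** Node $v$ has an initially empty cache of size $s_v\ge0$. A request for $i$ issued at $u$ *arrives* at the nodes of $P_i(u)$ in order, until one holds $i$ or the server is reached. It *misses* at each earlier node, and each of these with $s_v>0$ inserts $i$ at once. We use only two properties of the eviction rule.

- **(P1)** Between two misses of the same content at $v$, at least $s_v$ other distinct contents arrive at $v$.
- **(P2)** If $s_v$ misses have occurred at $v$ since the last arrival of $i$ at $v$, then $v$ does not hold $i$.

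For LRU, (P1) is immediate. It implies that $s_v$ misses require arrivals of $s_v$ distinct contents, which gives (P2). For FIFO, (P2) is immediate, and (P1) holds because the $s_v$ contents that push a copy out are in the cache together. Below, "LRU" stands for either rule.

**Content requests.** The *Zipf model* has contents $i=1,2,\dots$, which every node requests by independent Poisson processes of rates
$$p_i=Ki^{-\alpha},\qquad \alpha>1,\qquad \sum_i p_i=1 .$$
The routing trees are i.i.d. and independent of the requests. Uniformly random servers with shortest-path routing, as in [1], are an example. We write $\bar d$ for the expected number of nodes on the path of a request. Section V also allows more general requests.

**Static placements.** A *placement* $X$ is a finite set of pairs $(v,i)$, each a permanent copy of $i$ at $v$. We write $X_i=\{v:(v,i)\in X\}$.

### B. Performance Metric

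The *delay* of a request is its number of misses. This differs from the count in [1] by at most one. The *cost* of a request sequence is its total delay.

Let $\Phi_v$ be the long-run expected number of misses per unit time at $v$. The average delay $\Delta$ is $\sum_v\Phi_v$ divided by the total request rate, so $\Delta=\frac1n\sum_v\Phi_v$ in the Zipf model. Upper bounds on long-run averages refer to the limit superior, and lower bounds to the limit inferior. In the Zipf model, constants may depend on $\alpha$.

## IV. Homogeneous Per-node Cache Size

### A. Approach

We work in the Zipf model and put $\theta=1/\alpha$. Let $N_v\ge1$ be the number of nodes whose path contains $v$ in a random routing tree. Define
$$M_v=\mathbb E N_v^{\theta},\qquad M=\frac1n\sum_vM_v,\qquad \gamma=\Gamma(1-\theta),\qquad c_\alpha=K\gamma^\alpha .$$
The quantity $M_v$ is a fractional form of betweenness centrality.

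Call a request *offered* to $v$ if its path contains $v$, whether or not it gets that far. Given the trees, offered requests are Poisson, and they yield the upper bound.

For the lower bound, suppose that no cache retains an unused copy for long. Then rarely requested contents pass through the network and flush every cache, which shortens retention further. Induction over time scales turns this into a proof that handles all nodes at once, regardless of cycles.

### B. Main Result

**Theorem 4.1 (Miss rates).** *In the Zipf model, for every $\varepsilon\in(0,1)$ there is $A=A(\alpha,\varepsilon)$ with the following property. For any network and any sizes, put $\rho=\max_w (s_w+A\ln n)/M_w$. Then every node satisfies*
$$\Phi_v\ \ge\ (1-\varepsilon)\,\alpha^{-\alpha}c_\alpha M_v\,\rho^{1-\alpha},$$
*and every node with $s_v\ge A$ satisfies*
$$\Phi_v\ \le\ (1+\varepsilon)\,c_\alpha M_v\,(s_v/M_v)^{1-\alpha}.$$
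*The same bounds hold for a finite Zipf catalog of at least $An^\theta(\max_v s_v+A\ln n)$ contents.*

We interpret the theorem as $n\to\infty$.

(a) If $s_v=\Theta(sM_v/M)$ and $\min_v s_v=\Omega(\log n)$, then
$$\Delta=\Theta(s^{1-\alpha}M^\alpha).\tag{1}$$
This includes equal sizes whenever all $M_v$ have the same order, for example under translation-invariant routing with uniform servers.

(b) If $s_v\sim sM_v/M$ and $\min_v s_v/\log n\to\infty$, then $\Delta/(c_\alpha s^{1-\alpha}M^\alpha)$ lies between $\alpha^{-\alpha}-o(1)$ and $1+o(1)$. For $\alpha=1.2$, the lower constant exceeds $0.8$.

(c) For equal $M_v$ and a constant size $s\ge A$, the two bounds differ by a factor $O(\log^{\alpha-1}n)$.

(d) The upper bound remains valid if all other caches are removed. So in case (a), all other caches together reduce the miss rate of a node by at most a constant factor.

### C. Application to Rings and Tori

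Take a ring or a two-dimensional torus of odd side $L$, with uniform servers and equal sizes $s=\Omega(\log n)$. Here $\bar d=\Theta(L)$. The routings below are translation-invariant, so all $M_v$ are equal.

**Ring and dimension-order routing.** On the ring, $N_v\le L$, and $N_v=\Theta(L)$ with constant probability. Hence $M=\Theta(L^\theta)$. On the torus with dimension-order routing, the same holds outside the server's column. That column contributes $O(L^{2\theta-1})$, so again $M=\Theta(L^\theta)$.

**Dyadic routing.** Put the server at the origin, with coordinates in $(-L/2,L/2)$. At each step, move toward zero the coordinate with the smaller 2-adic valuation, choosing the first on a tie. This gives shortest paths.

The larger valuation $b$ never decreases along a path. A path reaching a node with finite $b$ has therefore met no coordinate divisible by $2^{b+1}$, so $N_v\le4^{b+1}$. A fraction $O(2^{-b})$ of the nodes have value $b$. A fraction $O(1/L)$ have $b=\infty$, and for them $N_v\le L^2$. Thus
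$$M=O\Big(\sum_{2^b\le L}2^{b(2\theta-1)}\Big).$$

For the converse, use $N_v^\theta\ge\theta\sum_{k\le N_v}k^{\theta-1}$, and order the nodes that route through $v$ by distance. A node at distance $l$ has index $k=O((l+1)^2)$. Summing along all paths gives $M=\Omega(\sum_{l=1}^L l^{2\theta-2})$, which has the same order.

Substituting in (1) gives the first two columns of Table I. The last column is proved in Section V.

**Table I.** Order of $\Delta/s^{1-\alpha}$ under LRU in the Zipf model. The first two columns assume $s=\Omega(\log n)$. The last holds for every $s\geq1$, in expectation over the sizes.

| | Equal sizes: ring or dimension-order torus | Equal sizes: dyadic torus | Random sizes: every network |
|---|---|---|---|
| $\alpha>2$ | $\Theta(\bar d)$ | $\Theta(1)$ | $O(1)$ |
| $\alpha=2$ | $\Theta(\bar d)$ | $\Theta(\log^2\bar d)$ | $O(\log^3\bar d)$ |
| $1<\alpha<2$ | $\Theta(\bar d)$ | $\Theta(\bar d^{2-\alpha})$ | $O(\bar d^{2-\alpha})$ |

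The two torus columns have the same graph and the same routing distances. So, unlike the static laws of [1], the LRU law is not a function of the distance distribution.

### D. Proof of Theorem 4.1

We first take the catalog to be infinite.

**Proof of the upper bound.** Divide the requests offered to $v$ into phases. A phase ends when $s_v$ distinct contents have appeared in it. By (P1), it contains at most $s_v$ misses at $v$.

Given the trees, the phase durations are i.i.d., with a common law denoted by $\tau$. The conditional miss rate is at most $s_v/\mathbb E[\tau\mid\text{trees}]$ by the renewal theorem, and it never exceeds $n$. Fatou's lemma and Jensen's inequality give $\Phi_v\le s_v\mathbb E[1/\tau]$.

The number of distinct contents offered in time $t$ is a sum of independent indicators, with mean at most
$$\mathbb E\int_0^\infty\big(1-e^{-KtN_vx^{-\alpha}}\big)\,dx=\gamma(Kt)^\theta M_v .$$
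Define $T$ by $\gamma(KT)^\theta M_v=s_v$. For $y\ge1$, the Chernoff bound gives
$$\Pr(\tau\le T/y)\le \big(y^{-\theta}e^{1-y^{-\theta}}\big)^{s_v}.$$
The integral of this bound over $y>1$ is finite for $s_v>\alpha$, and tends to zero as $s_v\to\infty$ by dominated convergence. Hence $\mathbb E[T/\tau]\le1+\varepsilon$ for $s_v\geq A$. Finally, $s_v/T=c_\alpha M_v(s_v/M_v)^{1-\alpha}$.

**Proof of the lower bound.** Extend the request processes to negative times by fictitious requests that do not affect the caches. A request offered to $v$ at time $t$ is *$\ell$-fresh at $v$* if no request for the same content was offered to $v$ during $[t-\ell,t)$. The expected rate of these requests is
$$F_v(\ell)=\sum_i\mathbb E\big[p_iN_ve^{-p_iN_v\ell}\big].$$
For $y>0$, the function $x\mapsto yx^{-\alpha}e^{-yx^{-\alpha}}$ on $(0,\infty)$ has integral $\theta\gamma y^\theta$ and total variation $2/e$. Comparing sum and integral gives
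$$\ell F_v(\ell)\ge\theta\gamma(K\ell)^\theta M_v-1.\tag{2}$$

Fix a small $\eta\le1/8$. Define $\ell_0$ by $\theta\gamma(K\ell_0)^\theta=(1+5\eta)\rho$, and put $\ell_j=(1+\eta)^j\ell_0$. Since $\rho M_v\ge s_v+A\ln n$, for large $A$ inequality (2) gives
$$\ell_jF_v(\ell_j)\ge(1+4\eta)(1+\eta)^{j\theta}\rho M_v .\tag{3}$$

*(i) Induction over time scales.* The *age* of a copy is the time since a request for its content last arrived at its node. Fix $t>0$, and put $t_0=t$ and $t_{j+1}=t_j-\ell_j$. Let $S_j$ be the event that, throughout $[t_j,t]$, every copy in the network has age less than $\ell_j$. The caches start empty, so $S_j$ holds once $\ell_j>t$.

On $S_{j+1}$, every real request in $(t_{j+1},t]$ that is $\ell_{j+1}$-fresh at $v$ reaches $v$ and misses there. Indeed, a copy at $v$, or earlier on the path, would have been touched by a request within the preceding $\ell_{j+1}$ time units. By tree routing, that request was also offered to $v$, contradicting freshness.

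Call a subinterval of $(t_{j+1},t]$ a *$j$-window* if it has length $(1-\eta)\ell_j$ and starts at a point of $t_{j+1}+\eta\ell_j\mathbb Z$. There are at most $2/\eta^2$ such windows. Every interval $(t'-\ell_j,t']$ with $t'\in[t_j,t]$ contains one.

Let $E_j$ be the event that, for every $v$, every $j$-window contains at least $s_v$ requests that are $\ell_{j+1}$-fresh at $v$. We claim that
$$S_{j+1}\cap E_j\subseteq S_j.\tag{4}$$
Take $t'\in[t_j,t]$. If $t'<\ell_j$, all ages at $t'$ are less than $\ell_j$. Otherwise $(t'-\ell_j,t']$ lies in positive time and contains at least $s_v$ misses at every node $v$. By (P2), no copy of age $\ell_j$ or more remains. This proves (4).

*(ii) Probability of failure.* Each content contributes at most one fresh request to a given window at a given node, and different contents are independent. By (3), the mean count is
$$\mu=(1-\eta)\ell_jF_v(\ell_{j+1})\ge(1+\eta)^{1+j\theta}\rho M_v .$$
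In particular $\mu\ge(1+\eta)s_v$, so the count is below $s_v$ with probability at most $e^{-\eta^2\mu/8}$. Put $m=\rho\min_vM_v$, so that $m\ge\max\{\rho,A\ln n\}$. By (4), uniformly in $t$,
$$\Pr(S_0^c)\le\frac{2n}{\eta^2}\sum_{j\ge0}e^{-\eta^2(1+\eta)^{j\theta}m/8}\le C(\alpha,\eta)\,n\,e^{-\eta^2m/8}.$$

*(iii) The miss rate.* On $S_0$, a request at time $t$ that is $\ell_0$-fresh at $v$ misses at $v$. The total request rate is $n$, so the expected miss rate at time $t$ is at least $F_v(\ell_0)-n\Pr(S_0^c)$.

By (3), $F_v(\ell_0)\ge\rho M_v/\ell_0=\Omega(m^{1-\alpha})$. Also $n^2\le e^{2m/A}$. For large $A$ we therefore have $n\Pr(S_0^c)\le\eta F_v(\ell_0)$, and
$$\Phi_v\ge(1-\eta)\frac{\rho M_v}{\ell_0}=\frac{1-\eta}{(1+5\eta)^\alpha}\,\alpha^{-\alpha}c_\alpha M_v\rho^{1-\alpha}.$$
Choosing $\eta$ small gives the lower bound.

**Finite catalogs.** The upper bound is unchanged. For the lower bound, put $\sigma=\max_vs_v+A\ln n\ge m$. Start the induction at the first $j$ with $(K\ell_j)^\theta\ge16\sigma$.

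In a $j$-window, node $v$ itself requests each content $i\le16\sigma$ with probability above $1/3$. Except with probability $e^{-\Omega(\sigma)}$, it requests at least $2s_v$ distinct contents, and at least $s_v$ of them miss. A union bound and (P2) then give $S_j$ directly.

At all scales now used, $(K\ell N_v)^\theta=O(\sigma n^\theta)$. The omitted tail of the sum in (2) is thus an $O(A^{1-\alpha})$ fraction of the main term, and (3) still holds for large $A$. ∎

## V. Heterogeneous Per-node Cache Size

### A. Motivation and Challenges

On a ring, all nodes have the same centrality. Centrality-based sizing then gives equal sizes, and Table I shows that the delay is linear in $\bar d$. We will deliberately give different sizes even to nodes that look alike.

The difficulty is that LRU cannot reserve space. Passing traffic evicts a content that a good placement would keep. The next request for that content then *leaks* past the node and causes evictions elsewhere, possibly around a cycle.

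We control this feedback by charging artificial tolls at the nodes. If each cache is large enough, the toll on its passing traffic pays for all the leaks which that traffic causes.

### B. Main Results

**Theorem 5.1 (Sizing matches any placement).** *Fix any network and routing trees, a placement $X$ with $B$ copies, and $\varepsilon\in(0,1]$. There are random sizes, depending only on these data, with*
$$\mathbb E\sum_vs_v\le 6\varepsilon^{-1}B(1+\ln D)^2,$$
*such that every fixed finite request sequence satisfies*
$$\mathbb E[\mathrm{cost}_{\mathrm{LRU}}]\le(1+\varepsilon)\,\mathrm{cost}_X+2BD .$$
*Moreover, suppose that requests are independent Poisson processes with arbitrary node- and content-dependent rates of finite sum. Then some deterministic sizing, which may depend on the rates, has total at most $24\varepsilon^{-1}B(1+\ln D)^2$ and gives $\Delta_{\mathrm{LRU}}\le(1+\varepsilon)\Delta_X$.*

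**Theorem 5.2 (The memory factor is nearly optimal).** *There is $c>0$ such that the following holds for all large $D$. On a line of $D$ nodes, there are a placement $X$ with $B=D$ copies and a random request sequence such that, for every $\beta\ge1$ and every sizing of total at most $\beta B$, the long-run expected cost of LRU is at least*
$$\frac c\beta\Big(\frac{\ln D}{\ln\ln D}\Big)^2$$
*times that of $X$.*

**Theorem 5.3 (Independent random sizes).** *In the Zipf model, let $s\ge1$ and $\bar d\ge2$. There is a distribution of mean at most $s$, depending only on $s$, $\alpha$ and $\bar d$, such that i.i.d. sizes from it give, on every network,*
$$\mathbb E\Delta=\begin{cases}O(s^{1-\alpha}),&\alpha>2,\\ O(s^{-1}\log^3\bar d),&\alpha=2,\\ O(s^{1-\alpha}\bar d^{\,2-\alpha}),&1<\alpha<2.\end{cases}$$
*Another distribution of mean at most $s$, depending only on $s$ and $\bar d$, works when the Zipf law is replaced by any popularities $p_1\ge p_2\ge\cdots$. With $J=\lceil\log_2\bar d\rceil$, it gives*
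$$\mathbb E\Delta\le2\sum_ip_i\min\{\bar d,\ 8(J+1)^2i/s\}.$$

We make four comments.

(a) Under Poisson requests, the next request is independent of the current cache contents. So no causal policy holding at most $B$ copies at a time beats the best placement with $B$ copies. Theorem 5.1 then compares LRU with all such policies, including those that know the demand.

(b) Theorem 5.1 bounds total memory, not the increase at each node. The placement is used only to compute sizes. The caches are never told which contents to keep.

(c) The last bound of Theorem 5.3 is, up to constants, the delay of the idealized policy LBND of [1] at distance $\bar d$, with $s$ divided by $O(\log^2\bar d)$. It covers finite Zipf catalogs with $\alpha\le1$.

(d) On the ring, Theorem 5.3 is order-optimal for $\alpha\neq2$ among all causal policies with total memory $sn$. At most $2s$ contents are held by more than half of the nodes, so $\Delta\ge\frac12\sum_{i>2s}p_i=\Omega(s^{1-\alpha})$. At most $sn$ contents are held anywhere, so $\Delta\ge\bar d\sum_{i>sn}p_i=\Omega(s^{1-\alpha}\bar d^{2-\alpha})$. For $\alpha>2$ and $s=\Omega(\log n)$, redistributing the memory thus improves LRU by a factor $\Theta(\bar d)$.

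### C. Proof of Theorem 5.1

Fix a reference placement $Y$ with $h_w$ copies at node $w$. Suppose that $s_w=h_w+e_w$ with $e_w\ge1$ whenever $h_w>0$.

For $(w,i)\in Y$, let $G_i(w)$ consist of the nodes after $w$ on $P_i(w)$ and before the next node of $Y_i$. If there is no next node, it extends to the end of the path. For a finite request sequence, define:

- $a_v$, the number of misses at $v$ under the static placement $Y$;
- $A_v$, the number of arrivals at $v$ under LRU of contents $i$ with $v\notin Y_i$;
- $m_{w,i}$, the number of misses of $i$ at $w$ under LRU, for $(w,i)\in Y$.

**Lemma 5.4 (Leaks).** *These counts satisfy*
$$m_{w,i}\le1+\frac{A_w}{e_w},\qquad A_v\le a_v+\sum_{(w,i)\in Y:\ v\in G_i(w)}m_{w,i},$$
*and $\mathrm{cost}_{\mathrm{LRU}}\le\sum_vA_v+\sum_{(w,i)\in Y}m_{w,i}$.*

*Proof.* Divide the arrivals at $w$ into phases, each ending when $s_w$ distinct contents have appeared. A complete phase contains at least $e_w$ arrivals counted in $A_w$. By (P1), each content misses at most once per phase. This gives the first inequality.

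Consider an arrival of $i$ counted in $A_v$. If no node of $Y_i$ precedes $v$ on its path, the request is counted in $a_v$. Otherwise it missed at the last such node $w$, and $v\in G_i(w)$. This gives the second inequality. Finally, every miss is counted in some $A_v$ or some $m_{w,i}$. ∎

**Lemma 5.5 (Tolls).** *Give every node a toll $\tau_v>0$, and put*
$$R_{w,i}=1+\sum_{v\in G_i(w)}(1+\tau_v),\qquad R_w=\sum_{i:\,w\in Y_i}R_{w,i}.$$
*If $e_w\ge R_w/\tau_w$ whenever $h_w>0$, then*
$$\mathrm{cost}_{\mathrm{LRU}}\le\sum_v(1+\tau_v)a_v+\sum_wR_w .\tag{5}$$

*Proof.* Multiply the second inequality of Lemma 5.4 by $1+\tau_v$, sum over $v$, and then apply the first inequality:
$$\begin{aligned}\sum_v(1+\tau_v)A_v+\sum_{(w,i)\in Y}m_{w,i}&\le\sum_v(1+\tau_v)a_v+\sum_{(w,i)\in Y}m_{w,i}R_{w,i}\\&\le\sum_v(1+\tau_v)a_v+\sum_wR_w+\sum_w\tau_wA_w .\end{aligned}$$
Cancel $\sum_w\tau_wA_w$ and use the cost bound of Lemma 5.4. ∎

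**Construction.** Give the nodes independent uniform labels $U_v\in(0,1)$, and set
$$\delta=\frac{\varepsilon}{\ln(D+1)},\qquad\tau_v=\frac{\delta}{U_v+1/D}.$$
Then $\mathbb E\tau_v=\varepsilon$. A node of a path is a *record* if its label is smaller than all earlier labels on that path. The first node is always a record.

Let $Y_i$ be the set of all records of the paths $P_i(x)$ with $x\in X_i$. Set $s_w=h_w+\lceil R_w/\tau_w\rceil$, which is zero if $h_w=0$.

**Cost.** Since $X\subseteq Y$, each $a_v$ is at most the number of misses at $v$ under $X$, which does not depend on the labels. The first sum in (5) therefore has expectation at most $(1+\varepsilon)\mathrm{cost}_X$.

For the records $w$ of one path $P_i(x)$, the sets $\{w\}\cup G_i(w)$ are disjoint subsets of that path. Hence $\mathbb E\sum_wR_w\le(1+\varepsilon)BD\le2BD$.

**Memory.** We have
$$\sum_ws_w\le\sum_{(x,i)\in X}\ \sum_{w\text{ a record of }P_i(x)}\Big(2+\frac{R_{w,i}}{\tau_w}\Big).\tag{6}$$
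Fix $w$ on $P_i(x)$. Condition on $U_w=u$ and on $w$ being a record of this path. The labels after $w$ on the path remain independent and uniform.

The next record belongs to $Y_i$. So $G_i(w)$ lies within the run of nodes after $w$ whose labels exceed $u$. The conditional expectation of $R_{w,i}$ is therefore at most
$$1+\sum_{l=1}^{D-1}(1-u)^{l-1}(1-u+\varepsilon)\le(1+\varepsilon)\min\Big\{D,\frac1u\Big\}\le\frac4{u+1/D}.$$
Thus each record contributes at most $2+4/\delta$ to (6) in conditional expectation. The $k$-th node of a path is a record with probability $1/k$. Consequently
$$\mathbb E\sum_ws_w\le B(1+\ln D)(2+4/\delta)\le6\varepsilon^{-1}B(1+\ln D)^2 .$$

**Poisson requests.** Apply the construction with $\varepsilon/2$. Let $\bar a_v$ be the miss rate at $v$ under $X$. The nonnegative variables $\sum_v\tau_v\bar a_v$ and $\sum_vs_v$ have means at most $\frac\varepsilon2\sum_v\bar a_v$ and $12\varepsilon^{-1}B(1+\ln D)^2$. Some choice of labels makes both at most twice these bounds. For that choice, take expectations in (5), divide by the elapsed time, and let the time tend to infinity. ∎

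### D. Proof of Theorem 5.2

**The instance.** The nodes are $1,\dots,D$, and all paths run to the right. We treat the servers as a node $D+1$. Let $H$ be the largest integer with $H^{H+3}\le D$, so that $H=\Theta(\ln D/\ln\ln D)$. Assume $H\ge5$, and put $b_j=H^{j+2}$ for $1\le j\le H+1$.

Time is slotted. Each slot begins with a request at node 1 for a content that is never requested again. This request misses at every node.

Each node $u$ also has a private content, requested only at $u$. Its first request is in slot 1, and the gaps between its requests are i.i.d. A gap equals $b_j$ with probability $1/b_{j+1}$, for $1\le j\le H$, and equals 1 otherwise. The mean gap is less than 2. Different nodes are independent, and within a slot they are served in a fixed order.

The placement $X$ stores each private content at its own node, and costs $D$ per slot. LRU also costs at least $D$ per slot, so we may assume $\beta\le H^2$.

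**Large caches are far from most nodes.** Put $z_y=\min\{s_y,b_{H+1}\}$ for $y\le D$, and $z_{D+1}=b_{H+1}$. Then $\sum_yz_y\le2\beta D$. For $1\le j\le H$, define
$$f_j(z)=\min\{z,b_{j+1}\}\,\mathbf 1\{z\ge b_j\}.$$
Since the $b_j$ grow geometrically, every nonempty set $I$ of indices satisfies
$$\sum_{j\in I}f_j(z)\le3\max_{j\in I}f_j(z)\le3z.\tag{7}$$

Let $\kappa=H/(24\beta)$, so that $\kappa b_1\ge1$. Call a pair $(u,j)$ *blocked* if some $y\ge u$ has $y-u<\kappa f_j(z_y)$. For a given $j$, node $y$ blocks at most $\lceil\kappa f_j(z_y)\rceil\le2\kappa f_j(z_y)$ pairs. By (7), at most $12\kappa\beta D=HD/2$ of the $HD$ pairs are blocked.

Fix $u$. Let $Z_r$ be the largest $z_y$ among the nodes at which the $r$-th request for its private content arrives, including the node that serves it. If $(u,j)$ is unblocked, this request has delay at least $\kappa f_j(Z_r)$. By (7), its delay is at least
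$$\frac\kappa3\sum_{j:\ (u,j)\text{ unblocked}}f_j(Z_r).\tag{8}$$

**Requests must often reach large caches.** We claim that, for every $j$ and $R$,
$$\sum_{r=1}^{R+1}\mathbb Ef_j(Z_r)\ge R/2.\tag{9}$$
Let $g_k$ be the gap after request $k$. Suppose that $g_k=b_j$ and that request $k+1$ is served at $y$. If $z_y\ge b_{j+1}$, then $Z_{k+1}\ge b_{j+1}$.

Otherwise $y$ is a cache with $s_y=z_y<b_{j+1}$. Let $r\le k$ be the last earlier request for this content to arrive at $y$. Since then, $g_r+\dots+g_k$ one-time requests have missed at $y$. By (P2), $g_r+\dots+g_k<s_y$. Hence $b_j<s_y\le Z_r$, and $k-r<s_y\le f_j(Z_r)$.

Combining the two cases,
$$\sum_{k=1}^R\mathbf 1\{g_k=b_j\}\le\sum_{r=1}^{R+1}\mathbf 1\{Z_r\ge b_{j+1}\}+\sum_{r=1}^R\ \sum_{k=r}^{r+f_j(Z_r)-1}\mathbf 1\{g_k=b_j\}.$$
The variable $Z_r$ is independent of $g_r,g_{r+1},\dots$. Take expectations, multiply by $b_{j+1}$, and use $b_{j+1}\mathbf 1\{Z_r\ge b_{j+1}\}\le f_j(Z_r)$. This gives (9).

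**The cost.** By (8) and (9), the first $R+1$ requests for all private contents have expected total delay at least
$$\frac\kappa3\cdot\frac{HD}2\cdot\frac R2=\frac{H^2DR}{288\beta}.$$
As $R\to\infty$, they all fall within the first $2R$ slots with probability tending to one. Each has delay at most $D$. So LRU costs at least $H^2D/(576\beta)$ per slot in the long run. ∎

### E. Proof of Theorem 5.3

**Construction.** Let $J=\lceil\log_2\bar d\rceil$. Give the nodes i.i.d. levels $L_v\in\{0,\dots,J\}$ with $\Pr(L_v\ge j)=2^{-j}$. Choose positive weights $\omega_0,\dots,\omega_J$ of sum 1 such that $2^j\omega_j^2$ is nondecreasing. Put
$$h_j=\lfloor s2^j\omega_j^2/4\rfloor,\qquad e_j=\lceil2h_j/\omega_j\rceil .$$
A node of level $j$ gets size $h_j+e_j\le4h_j/\omega_j\le s2^j\omega_j$. The mean size is therefore at most $s$.

The reference placement $Y$ stores contents $1,\dots,h_j$ at every node of level $j$. If the catalog is smaller, pad it with unrequested contents. We first show that
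$$\mathbb E\Delta_{\mathrm{LRU}}\le2\,\mathbb E\Delta_Y.\tag{10}$$

**Bounding the leaks.** Condition on the trees, and let $a_v$ now denote the miss *rate* at $v$ under $Y$. Define
$$\bar A_v=a_v+\sum_{(w,i)\in Y:\ v\in G_i(w)}\frac{\bar A_w}{e_{L_w}}.\tag{11}$$
Since $v\in G_i(w)$ implies $L_v<L_w$, this is a recursion in decreasing order of level. By Lemma 5.4 and induction, $\bar A_v$ bounds the long-run rate of the arrivals counted in $A_v$. The total miss rate of LRU is then at most
$$Z=\sum_v\bar A_v+\sum_{(w,i)\in Y}\frac{\bar A_w}{e_{L_w}}=\sum_va_v+\sum_{(w,i)\in Y}\frac{\bar A_w}{e_{L_w}}\big(1+|G_i(w)|\big).\tag{12}$$

Fix $j$ with $h_j>0$. Let $\mathcal F_j$ reveal which nodes have level above $j$, together with their levels. Given $\mathcal F_j$, the other nodes have level $j$ independently, with a common probability $\pi_j$.

For $L_v\le j$, let $\bar A_v^{>j}$ be the part of (11), including the part of $a_v$, due to contents $i>h_j$. It is $\mathcal F_j$-measurable, because $Y$ stores these contents only at levels above $j$. It equals $\bar A_v$ when $L_v=j$. Also $\sum_{v:L_v\le j}\bar A_v^{>j}\le Z$.

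Given $\mathcal F_j$ and $L_w=j$, each later node on $P_i(w)$ independently has level at least $j$ with probability at least $\pi_j$. For $i\le h_j$, the conditional mean of $1+|G_i(w)|$ is thus at most $1/\pi_j$. The terms with $L_w=j$ in the last sum of (12) therefore have total expectation at most
$$\pi_j\cdot\frac{h_j}{e_j}\cdot\frac1{\pi_j}\,\mathbb E\sum_{w:L_w\le j}\bar A_w^{>j}\le\frac{\omega_j}2\,\mathbb EZ .$$
Summing over $j$ gives $\mathbb EZ\le\mathbb E\sum_va_v+\frac12\mathbb EZ$. There are finitely many level assignments, so $\mathbb EZ$ is finite. Rearranging and averaging over the trees proves (10).

**Delay of the reference placement.** Let $k$ be the first level with $h_k\ge i$. Each node holds $i$ independently with probability $2^{-k}$, so its expected delay is at most $2^k-1$. Every content, cached or not, has expected delay at most $\bar d\le2^J$.

For arbitrary popularities, take $\omega_j=1/(J+1)$. If $k$ exists, then $2^k-1\le8(J+1)^2i/s$. If it does not, then $\bar d<4(J+1)^2i/s$. With (10), this proves the last assertion of the theorem.

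For Zipf popularities, the same delay bounds give
$$\mathbb E\Delta_Y\le\sum_{j=0}^J2^j\sum_{i>h_j}p_i=O\Big(s^{1-\alpha}\sum_{j=0}^J2^{j(2-\alpha)}\omega_j^{2-2\alpha}\Big).$$
Take
$$\xi=\frac{2-\alpha}{2\alpha-1},\qquad S=\sum_{j=0}^J2^{\xi j},\qquad \omega_j=\frac{2^{\xi j}}S.$$
The sequence $2^j\omega_j^2$ is increasing because $1+2\xi=3/(2\alpha-1)>0$. The bound becomes $O(s^{1-\alpha}S^{2\alpha-1})$. Finally, $S^{2\alpha-1}$ is $O(1)$ for $\alpha>2$, equals $(J+1)^3$ for $\alpha=2$, and is $O(\bar d^{2-\alpha})$ for $\alpha<2$. ∎

## VI. Conclusion

Under Zipf demand with $\alpha>1$ and centrality-proportional caches of at least logarithmic size, LRU delay is governed by a fractional moment of the subtree sizes in the routing trees. It can be polynomially larger than static analysis suggests. With suitably unequal sizes and $O(\log^2D)$ times the total memory, LRU comes within a constant factor of any static placement. For general requests, this memory factor is optimal up to $O((\log\log D)^2)$.

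Three questions remain. The requests in Theorem 5.2 are not Poisson, and a smaller memory factor might suffice for Poisson requests. We do not know whether the third logarithm at $\alpha=2$ in Theorem 5.3 is necessary. Finally, the two bounds of Theorem 4.1 need not match when the ratios $s_v/M_v$ differ widely.
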